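# Sharp Lower Bounds for the Minimum Eigenvalue of Complex Correlated Non-Central Wishart Matrices with a Mean of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $W=X^HX$, where the $n\times m$ matrix $X$ ($n\ge m\ge2$) has independent complex Gaussian rows with covariance $\Sigma>0$, and $EX=\Upsilon\neq0$. Dharmawansa and McKay found the cumulative distribution function (c.d.f.) of $\lambda_{\min}(W)$ when $\Upsilon$ has rank one and the dimensions are special. We prove that rank one is the worst case. For all $m$, $n$ and $\Sigma$, among means of given power, $\lambda_{\min}(W)$ is stochastically smallest for a rank-one mean along a dominant eigenvector of $\Sigma$. We also find the stochastically smallest law compatible with the three traces in the Dharmawansa–McKay formula and an upper bound on $\Sigma$. Both bounds are attained, and both are expressed by $n-m+1$ Humbert functions. In particular, the known formulas for $n=m$ and for $m=2$ remain upper bounds on the c.d.f. for means of every rank. For $n=m$ the formula is exact only at rank one, and at higher rank its error can be arbitrarily close to $1$.

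## 1. Introduction

The smallest eigenvalue of a non-central Wishart matrix controls the performance of linear receivers on Rician multiple-antenna channels [2]. In that application the matrix is complex, the antennas are correlated, and the line-of-sight component, which is the mean, may be known only through its power. One then needs a guarantee that holds for every mean.

Convenient exact distributions are available for correlated central matrices [3, 4] and for uncorrelated non-central ones (see [5] and its references). Dharmawansa and McKay [1] allowed correlation together with a mean of rank one, in the cases $n=m$, $m=2$ and $(n,m)=(4,3)$. Put
$$\Theta=\Sigma^{-1}\Upsilon^H\Upsilon,\qquad \tau=\operatorname{tr}\Sigma^{-1},\qquad \eta=\operatorname{tr}\Theta,\qquad \mu=\operatorname{tr}(\Theta\Sigma^{-1}).$$
For $n=m$ their c.d.f. is
$$F_{\min}(x)=1-e^{-\eta-x\tau}\,\Phi_3(m,m,\eta,x\mu),\qquad \Phi_3(b,c,u,y)=\sum_{k,l\ge0}\frac{(b)_k\,u^ky^l}{(c)_{k+l}\,k!\,l!}.\tag{1}$$
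They left general parameters as an open problem. Formula (1) was later rewritten with Marcum $Q$-functions [2], and the related zero-forcing statistic was analysed in [6], again for rank one.

The closest comparison results for means of higher rank concern uncorrelated entries. They compare a mean with the zero mean, or with a mean all of whose singular values are smaller [7, 8, 9]; see [10] for recent work on the real case. Eaton and Perlman [11] compare means of different shapes, but only on convex invariant events, and $\{X:\lambda_{\min}(X^HX)>x\}$ is not convex.

Here we determine how far the rank-one results extend to arbitrary means. Theorem 1 gives the exact worst case for fixed $\Sigma$ and fixed power. Theorem 2 gives the exact worst case for fixed $\tau,\eta,\mu$ and a fixed upper bound on $\Sigma$. Both hold for all $n\ge m\ge2$ and at every $x>0$. Theorem 3 shows that (1) survives as an inequality for every mean, and as an identity only at rank one. We also draw consequences for gamma-Wishart matrices and for the maximum eigenvalue.

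The proofs write the c.d.f. as a tail probability of a random highest weight of the unitary group. Adding a multiple of the identity to $\Sigma^{-1}$ runs a Markov chain on these weights, and this chain preserves majorization. It is therefore enough to compare means when $\Sigma^{-1}$ is replaced by a singular matrix, where the comparison can be made directly.

## 2. Preliminaries and New Comparison Lemmas

### 2.1. Preliminaries

Throughout, $n\ge m\ge2$, $\delta=n-m$, $\Upsilon\ne0$ and $x>0$. The eigenvalues of $\Sigma$ are $\sigma_1\le\dots\le\sigma_m$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for coordinate vectors, $\operatorname{etr}=\exp\operatorname{tr}$, and $[z^l]$ for the coefficient of $z^l$. Inequalities between Hermitian matrices refer to the positive definite order.

**Definition 1 (Standardized Wishart matrix).** For $M\ge0$, let $W_0=X_0^HX_0$, where $X_0-\Upsilon_0$ is $n\times m$ with independent standard complex Gaussian entries and $\Upsilon_0^H\Upsilon_0=M$. Its density is [12]
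$$f_n(W;M)=\frac{\operatorname{etr}(-M-W)(\det W)^{\delta}}{\tilde\Gamma_m(n)}\,{}_0\tilde F_1(n;MW),\qquad W>0,$$
where $\tilde\Gamma_m$ is the complex multivariate gamma function. For $A\ge0$, put $S_n(A,M)=P(W_0>A)$.

For the matrix $W$ of the introduction, take $M=\Sigma^{-1/2}\Upsilon^H\Upsilon\Sigma^{-1/2}$. Then $\eta=\operatorname{tr}M$, $\mu=\operatorname{tr}(M\Sigma^{-1})$, and
$$1-F_{\min}(x)=S_n(x\Sigma^{-1},M),\qquad F_{\max}(x)=P(W_0<x\Sigma^{-1}).\tag{2}$$

A *signature* is an integer vector $\kappa=(\kappa_1\ge\dots\ge\kappa_m)$, and $|\kappa|=\sum_i\kappa_i$. It labels an irreducible representation $(\pi_\kappa,V_\kappa)$ of $U(m)$, with character $\chi_\kappa$ and dimension $d_\kappa$. For a partition $\nu$, the character is the Schur polynomial $s_\nu$. Set $[a]_\nu=\prod_j(a-j+1)_{\nu_j}$ and $c_\nu=d_\nu/[m]_\nu$, the reciprocal of the product of the hook lengths. Then [12, 13]
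$$\operatorname{etr}Y=\sum_\nu c_\nu s_\nu(Y),\qquad {}_0\tilde F_1(n;Y)=\sum_\nu\frac{c_\nu s_\nu(Y)}{[n]_\nu},\qquad \det(I-Y)^{-m}=\sum_\nu d_\nu s_\nu(Y),\tag{3}$$
the last for spectral radius below $1$.

Let $V=\mathbb C^m$. By the Pieri rules, the constituents of $V_\kappa\otimes\bar V$ are the $V_{\kappa-e_i}$ for which $\kappa-e_i$ is a signature. Also, every constituent $V_\rho$ of $V_\kappa\otimes\operatorname{Sym}^NV$ satisfies $\rho_1\ge\kappa_1\ge\rho_2\ge\dots\ge\rho_m\ge\kappa_m$.

**Definition 2 (Random signature).** For $A,M\ge0$, let
$$\varphi_{A,M}(U)=\operatorname{etr}\big(A(U-I)+M(U^{-1}-I)\big),\qquad p_\kappa=d_\kappa\int_{U(m)}\varphi_{A,M}(U)\,\overline{\chi_\kappa(U)}\,dU,$$
where $dU$ is Haar probability measure. We write $\boldsymbol\kappa(A,M)$ for a random signature with law $(p_\kappa)$.

To see that this is a probability law, note that $\operatorname{tr}(AU)$ and $\operatorname{tr}(MU^{-1})$ have the form $\langle\zeta,\pi(U)\zeta\rangle$ for a unitary representation $\pi$. Products and convergent positive combinations keep this form. So $\varphi_{A,M}$ has it with $\|\zeta\|=1$, and $p_\kappa$ is the squared norm of the $\kappa$-isotypic component of $\zeta$.

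The law is unchanged by simultaneous unitary conjugation of $A$ and $M$. The term $\operatorname{tr}^N(AU)\operatorname{tr}^k(MU^{-1})$ contributes only to $|\kappa|=N-k$. Hence $|\boldsymbol\kappa|$ is distributed as a difference of independent Poisson variables with means $\operatorname{tr}A$ and $\operatorname{tr}M$, and
$$d_\kappa\int\varphi_{A,M}(zU)\,\overline{\chi_\kappa(U)}\,dU=z^{|\kappa|}p_\kappa\qquad(z>0).\tag{4}$$

The next three lemmas are tools, and we claim no novelty for them. The first is a matrix form of Johnson's relation between non-central $\chi^2$ variables and Poisson differences [14]. For $M=0$, part (a) is the complex analogue of Khatri's finite series [15].

**Lemma 1.** *Let $\boldsymbol\kappa=\boldsymbol\kappa(A,M)$.*

*(a) $S_n(A,M)=P(\boldsymbol\kappa_1\le\delta)$.*

*(b) If $M\ge M'\ge0$, then $S_n(A,M)\ge S_n(A,M')$.*

*(c) If $A>0$, then $P(W_0<A)=P(\boldsymbol\kappa_m\ge n)$.*

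*Proof.* See Appendix A.

**Lemma 2.** *For fixed $M\ge0$, both $S_n(A,M)$ and $P(W_0<A)$ are log-concave functions of $A\ge0$.*

*Proof.* See Appendix B.

For a polynomial $Q(z,w)$ of degree at most one in $w$, define $q_0,\dots,q_\delta$ and $\mathcal H_Q$ by
$$\sum_{j=0}^\delta q_jw^j=\det\Big([z^{k-l}]\,e^{1/z}Q(z,w)\Big)_{k,l=1}^{\delta},\qquad \mathcal H_Q(h,t,y)=e^{-h-t}\sum_{j=0}^{\delta}q_j\,\Phi_3(n-j,n,h,y).$$
The empty determinant equals $1$.

**Lemma 3.** *If $M=\eta\,uu^H$ with $\|u\|=1$, and $A\ge0$, then $S_n(A,M)=\mathcal H_Q(\eta,\operatorname{tr}A,\operatorname{tr}AM)$, where*
$$Q(z,w)=w\det(I+zA)+(1-w)\det\big(I+z(I-uu^H)A\big).$$

*Proof.* See Appendix C.

For $\delta=0$ this is (1). For $\delta=1$ and $m=2,3$ it reproduces Corollary 1 and Theorem 3 of [1].

### 2.2. New Comparison Lemmas

Write $\kappa\preceq\kappa'$ if $|\kappa|=|\kappa'|$ and $\kappa_1+\dots+\kappa_r\le\kappa'_1+\dots+\kappa'_r$ for all $r$. This implies $\kappa_1\le\kappa_1'$ and $\kappa_m\ge\kappa_m'$. For random signatures, $\preceq_{\rm st}$ means that there is a coupling in which $\preceq$ holds almost surely.

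The following lemma rests on a dimension inequality of Bufetov and Gorin [16, Proposition 2.1], who used it for a chain that removes boxes from Young diagrams.

**Lemma 4.** *If $\boldsymbol\kappa(A,M)\preceq_{\rm st}\boldsymbol\kappa(A',M')$ and $c\ge0$, then $\boldsymbol\kappa(A+cI,M)\preceq_{\rm st}\boldsymbol\kappa(A'+cI,M')$.*

*Proof.* See Appendix D.

We will apply it to two comparisons in which $A$ is singular.

**Lemma 5.** *Let $A,M\ge0$, $\eta=\operatorname{tr}M>0$, and let $v$ be a unit vector with $Av=0$. Then $\boldsymbol\kappa(A,M)\preceq_{\rm st}\boldsymbol\kappa(A,\eta\,vv^H)$.*

*Proof.* See Appendix E.

**Lemma 6.** *Let $b>0$, $\|v\|=1$ and $M\ge0$. Put $\eta=\operatorname{tr}M$, $\theta=v^HMv$ and $\xi=\sqrt\theta\,e_1+\sqrt{\eta-\theta}\,e_2$. Then*
$$\boldsymbol\kappa(b\,vv^H,M)\preceq_{\rm st}\boldsymbol\kappa(b\,e_1e_1^H,\xi\xi^H).$$
*If $\theta>0$ and $\operatorname{rank}M\ge2$, then also $S_n(b\,vv^H,M)>S_n(b\,e_1e_1^H,\xi\xi^H)$.*

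*Proof.* See Appendix F.

## 3. New Minimum Eigenvalue Bounds

### 3.1. Correlated Non-Central Wishart Matrices

We first keep the covariance fixed and find the worst mean.

**Theorem 1.** *Let $v$ be a unit eigenvector of $\Sigma$ for $\sigma_m$. For $h>0$, let $G(x;h)$ be the c.d.f. of $\lambda_{\min}$ for covariance $\Sigma$ and the rank-one mean $\sqrt{h\sigma_m}\,e_1v^H$. Then, for $\Upsilon$ of any rank,*
$$F_{\min}(x)\le G(x;\eta)\le G\big(x;\|\Upsilon\|^2/\sigma_m\big).\tag{5}$$
*The first bound is attained for every $(\Sigma,\eta)$, and the second for every $(\Sigma,\|\Upsilon\|)$. Explicitly,*
$$G(x;h)=1-\mathcal H_Q\Big(h,x\tau,\frac{xh}{\sigma_m}\Big),\qquad Q(z,w)=\Big(1+\frac{wxz}{\sigma_m}\Big)\prod_{i<m}\Big(1+\frac{xz}{\sigma_i}\Big).$$

*Proof.* The matrix $A=x(\Sigma^{-1}-\sigma_m^{-1}I)$ is non-negative definite and annihilates $v$. Lemma 5, followed by Lemma 4 with $c=x/\sigma_m$, gives
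$$\boldsymbol\kappa(x\Sigma^{-1},M)\preceq_{\rm st}\boldsymbol\kappa(x\Sigma^{-1},\eta\,vv^H).\tag{6}$$
The mean $\sqrt{h\sigma_m}\,e_1v^H$ corresponds to $M=h\,vv^H$. So the first inequality follows from (2) and Lemma 1(a). The second follows from $\eta\ge\|\Upsilon\|^2/\sigma_m$ and Lemma 1(b). For the stated rank-one mean both are equalities. The formula for $G$ is Lemma 3. ∎

Next we let the covariance vary as well, keeping the three traces that occur in (1).

**Theorem 2.** *Let $\Upsilon$ have any rank, and suppose that $\Sigma^{-1}\ge aI$ with $a>0$. Then*
$$F_{\min}(x)\le1-\mathcal H_{Q_*}(\eta,x\tau,x\mu),\tag{7}$$
*where*
$$Q_*(z,w)=(1+axz)^{m-2}\big[w(1+axz)(1+a_1xz)+(1-w)(1+a_2xz)\big],$$
*$a_1=\tau-(m-1)a$ and $a_2=\tau-\mu/\eta-(m-2)a$. Equality holds at every $x$ for a pair $(\Sigma_*,\Upsilon_*)$ with the same $\tau,\eta,\mu$, with $\Sigma_*^{-1}\ge aI$, and with $\operatorname{rank}\Upsilon_*=1$. Thus (7) is the best possible bound in terms of $\tau,\eta,\mu,a$.*

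*Proof.* Put $\beta=\tau-ma\ge0$. If $\beta=0$, then $\Sigma^{-1}=aI$ and the claim is Theorem 1. Assume $\beta>0$, and set
$$\theta=\frac{\mu-a\eta}{\beta}=\frac{\operatorname{tr}\big((\Sigma^{-1}-aI)M\big)}{\operatorname{tr}(\Sigma^{-1}-aI)}\in[0,\eta].$$
With $\xi$ as in Lemma 6, define
$$\Sigma_*^{-1}=aI+\beta\,e_1e_1^H,\qquad \Upsilon_*=e_1\xi^H\Sigma_*^{1/2}.$$
This pair has $M_*=\xi\xi^H$ and the same three traces as $(\Sigma,\Upsilon)$.

The matrix $\Sigma^{-1}-aI$ lies in the compact convex set
$$\{C\ge0:\ \operatorname{tr}C=\beta,\ \operatorname{tr}CM=\beta\theta\}.$$
Every extreme point of this set has rank one. Indeed, if $\operatorname{rank}C\ge2$, the Hermitian matrices supported on the range of $C$ form a real space of dimension at least $4$. Some non-zero $H$ in that space has $\operatorname{tr}H=\operatorname{tr}HM=0$, and $C\pm\varepsilon H$ stays in the set for small $\varepsilon$.

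Consequently there is a finite convex combination
$$x\Sigma^{-1}=\sum_jt_jA_j,\qquad A_j=axI+\beta x\,v_jv_j^H,\qquad \|v_j\|=1,\quad v_j^HMv_j=\theta.\tag{8}$$
Lemmas 6 and 4 give, for each $j$,
$$\boldsymbol\kappa(A_j,M)\preceq_{\rm st}\boldsymbol\kappa(x\Sigma_*^{-1},M_*).\tag{9}$$
By Lemma 2 and Lemma 1(a),
$$S_n(x\Sigma^{-1},M)\ge\min_jS_n(A_j,M)\ge S_n(x\Sigma_*^{-1},M_*).$$
Finally, $\Sigma_*^{-1}$ has eigenvalues $a,\dots,a,a_1$, and its compression to $\xi^\perp$ has eigenvalues $a,\dots,a,a_2$. Lemma 3 therefore evaluates the last probability as in (7). ∎

For square matrices the parameter $a$ drops out, and we can describe all cases of equality.

**Theorem 3.** *Let $n=m$. For $\Upsilon$ of any rank,*
$$F_{\min}(x)\le1-e^{-\eta-x\tau}\,\Phi_3(m,m,\eta,x\mu).\tag{10}$$
*If $\operatorname{rank}\Upsilon\ge2$, the inequality is strict at every $x>0$.*

*Proof.* Inequality (10) is (7) with $\delta=0$. For strictness, note that the decomposition (8) is also valid with $a=0$. Then $\beta=\tau$ and $\theta=\mu/\tau>0$. Lemma 2 and the strict part of Lemma 6 give
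$$S_m(x\Sigma^{-1},M)\ge\min_jS_m(x\tau\,v_jv_j^H,M)>S_m(x\tau\,e_1e_1^H,\xi\xi^H).$$
By Lemma 3, the right side equals $e^{-\eta-x\tau}\Phi_3(m,m,\eta,x\mu)$. ∎

**Example 1.** The one-sided bound cannot be turned into a uniform approximation. Take $n=m$, $\Sigma=I$ and $\Upsilon=tI$, so that $\tau=m$ and $\eta=\mu=mt^2$. For fixed $x$, $F_{\min}(x)\to0$ as $t\to\infty$.

On the other hand, let $K$ be Poisson with mean $\eta$. Since $E[1/(m+K)_l]\le E[K!/(K+l)!]\le\eta^{-l}$,
$$e^{-\eta}\Phi_3(m,m,\eta,x\eta)=\sum_l\frac{(x\eta)^l}{l!}\,E\frac1{(m+K)_l}\le e^x.$$
So a rank-one mean with the same $\Sigma,\eta,\mu$ has c.d.f. at least $1-e^{-(m-1)x}$, for every $t$. Taking first $x$ and then $t$ large makes the gap in (10) arbitrarily close to $1$. Hence no function of $(x,\Sigma,\eta,\mu)$ approximates $F_{\min}(x)$, for all means, with a uniform error below $1/2$.

**Corollary 1.** *Let $m=2$ and $n\ge2$. For every mean, $F_{\min}(x)$ is at most the rank-one c.d.f. of [1, Theorem 2] with the same $\Sigma$, $\eta$ and $\mu$.*

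*Proof.* Take $a=1/\sigma_2$ in Theorem 2. Then $\Sigma_*$ is unitarily similar to $\Sigma$. ∎

Without correlation, the intermediate means can be ordered too.

**Corollary 2.** *Let $\Sigma=I$. If the eigenvalues of $\Theta'$ majorize those of $\Theta$, then the corresponding c.d.f.s satisfy $F_{\min}(x;\Theta)\le F_{\min}(x;\Theta')$. For given $\eta$, rank one is therefore the worst case and $\Theta=(\eta/m)I$ is the best.*

*Proof.* By (3), $\boldsymbol\kappa(0,\Theta)=(-\nu_m,\dots,-\nu_1)$, where $|\nu|$ is Poisson with mean $\eta$. Given $|\nu|=k$, the partition $\nu$ has the Schur–Weyl law $k!\,c_\nu s_\nu(\Theta/\eta)$. O'Donnell and Wright [17] proved that if the spectrum of $\Theta'/\eta$ majorizes that of $\Theta/\eta$, the two Schur–Weyl laws on partitions of $k$ can be coupled so that $\nu\preceq\nu'$. Reversing and negating preserves $\preceq$. Now apply Lemma 4 with $c=x$, and Lemma 1(a). ∎

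### 3.2. Gamma-Wishart Matrices

A gamma-Wishart matrix [1] has a random mean, independent of the Gaussian part, with $\Upsilon^H\Upsilon$ having density proportional to $(\det Y)^{\alpha-m}\operatorname{etr}(-\Omega Y)$. This mean has full rank almost surely. The exact results of [1] require an integer $\alpha>n$ and $m\le3$. The following bound needs neither condition.

**Corollary 3.** *Let $\alpha\ge m$ be real, and let $\omega_1,\dots,\omega_m$ be the eigenvalues of $\Omega>0$. Then*
$$F_{\min}(x)\le E\,G\Big(x;\sum_{j=1}^m\frac{\gamma_j}{\sigma_m\omega_j}\Big),$$
*where the $\gamma_j$ are independent gamma variables with shape $\alpha$ and unit scale.*

*Proof.* Condition on $\Upsilon$ and use (5). The Laplace transform of $\|\Upsilon\|^2$ is $\det(I+s\Omega^{-1})^{-\alpha}$, which is that of $\sum_j\gamma_j/\omega_j$. ∎

This bound is attained among all independent random means with the same distribution of power. We do not claim that it is attained within the gamma-Wishart family.

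## 4. Maximum Eigenvalue Bounds

The matrices that minimize $\lambda_{\min}$ for fixed $\eta$ also maximize $\lambda_{\max}$.

**Theorem 4.** *Let $\Upsilon$ have any rank. Then $\lambda_{\max}(W)$ is stochastically at most the maximum eigenvalue for the pair $(\Sigma,\sqrt{\eta\sigma_m}\,e_1v^H)$ of Theorem 1. If $\Sigma^{-1}\ge aI$ with $a>0$, the same holds for the pair $(\Sigma_*,\Upsilon_*)$ of Theorem 2.*

*Proof.* The first claim follows from (2), (6) and Lemma 1(c). It also gives the second claim when $\beta=0$. When $\beta>0$, (8) and Lemma 2 give $P(W_0<x\Sigma^{-1})\ge\min_jP(W_0<A_j)$. Now use (9) and Lemma 1(c). ∎

## 5. Conclusions

The rank-one assumption was made in [1] for tractability. We have shown that it also describes the worst case for the minimum eigenvalue in every dimension, both for fixed covariance and power and for fixed $\tau,\eta,\mu,a$. The formulas of [1] for $n=m$ and $m=2$ extend to all means as sharp inequalities. For $n=m$, they do not extend as identities to any mean of higher rank.

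One finer question remains open when $n>m\ge3$. Fix $\Sigma$ and every diagonal entry of $M$ in an eigenbasis of $\Sigma$. Is the rank-one matrix with that diagonal still the worst case? We have not proved this. In particular, we do not know whether the $4\times3$ formula of [1], evaluated at the traces of an arbitrary mean, is always an upper bound.

## Appendix A. Proof of Lemma 1

Let $T=zU$ with $z>0$. We use a character expansion of the kind found in [18]. Expand $\operatorname{etr}(WT)$ and $\operatorname{etr}(MT^{-1})$ by (3). Schur orthogonality gives, for $W>0$,
$$\int\operatorname{etr}(WT+MT^{-1})(\det T)^{-\delta}\,dU=(\det W)^\delta\sum_\nu\frac{c_{\nu+\delta}\,c_\nu}{d_\nu}\,s_\nu(MW),$$
where $\nu+\delta$ has $\delta$ added to each of its $m$ parts. Since $c_{\nu+\delta}/d_\nu=\tilde\Gamma_m(m)/(\tilde\Gamma_m(n)[n]_\nu)$,
$$f_n(W;M)=\frac1{\tilde\Gamma_m(m)}\int\varphi_{W,M}(T)(\det T)^{-\delta}\,dU.\tag{A.1}$$
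We also use the gamma integral
$$\int_{Y>0}\operatorname{etr}(-ZY)\,dY=\tilde\Gamma_m(m)(\det Z)^{-m}\qquad(Z+Z^H>0).\tag{A.2}$$

(a) Take $z<1$, put $W=A+Y$ in (A.1), and integrate over $Y>0$. The double integral converges absolutely, and (A.2) gives
$$S_n(A,M)=\int\varphi_{A,M}(T)(\det T)^{-\delta}\det(I-T)^{-m}\,dU.$$
By (3), the factor multiplying $\varphi_{A,M}(T)$ equals $\sum_{\kappa_1\le\delta}d_\kappa\chi_\kappa(T^{-1})$. Since $\chi_\kappa(T^{-1})=z^{-|\kappa|}\overline{\chi_\kappa(U)}$, (4) proves (a).

(b) We have $\varphi_{A,M}=\varphi_{A,M'}\,\varphi_{0,M-M'}$. Let $\zeta,\zeta'$ be unit vectors representing the two factors. The vector $\zeta'$ lies in a sum of tensor powers of $\bar V$. Tensoring with $\bar V$ never increases $\kappa_1$. So the squared norm of the part of $\zeta\otimes\zeta'$ with $\kappa_1\le\delta$ is at least that of the corresponding part of $\zeta$. Apply (a).

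(c) For $Z>0$, put $R=Z(I+Z)^{-1}$. Then $E\operatorname{etr}(-ZW_0)=\det(I+Z)^{-n}\operatorname{etr}(-MR)$. By (A.2), the two functions
$$A\mapsto P(W_0<A),\qquad A\mapsto\int_{Y>0}f_{n+m}(A;M+Y)\,dY$$
have the same Laplace transform, namely $\tilde\Gamma_m(m)(\det Z)^{-m}\det(I+Z)^{-n}\operatorname{etr}(-MR)$. By (A.1) with $z>1$ and (A.2), the second function equals
$$\int\varphi_{A,M}(T)(\det T)^{-n}\det(I-T^{-1})^{-m}\,dU.$$
Both functions are continuous on $A>0$, so they agree there. The factor multiplying $\varphi_{A,M}(T)$ is $\sum_{\kappa_m\ge n}d_\kappa\chi_\kappa(T^{-1})$, and (4) proves (c). ∎

## Appendix B. Proof of Lemma 2

We use Prékopa's theorem [19]: marginals of log-concave functions are log-concave. The set $\{(X,A):X^HX<A\}$ is convex, which proves the claim for $P(W_0<A)$.

Since $S_n(A,M)=\int_{Y>0}f_n(A+Y;M)\,dY$, it remains to show that $f_n$ is log-concave. The Bessel factor in $f_n$ equals ${}_0\tilde F_1(n;M^{1/2}WM^{1/2})$, so it suffices to treat ${}_0\tilde F_1(n;Y)$ on $Y\ge0$. We use an integral of Kaneko's type [20].

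Let $L$ be a $d\times d$ central complex Wishart matrix with identity covariance and $d+\delta$ degrees of freedom. Its eigenvalues $t_1>\dots>t_d>0$ have density proportional to $\prod_jt_j^\delta e^{-t_j}\prod_{i<j}(t_i-t_j)^2$, which is log-concave. Hence
$$g_d(Y)=\frac{E\prod_{j=1}^d\det(t_jI+Y/d)}{E(\det L)^m}$$
is log-concave in $Y\ge0$.

Let $\nu'$ denote the conjugate partition. The dual Cauchy identity gives
$$\prod_j\det(t_jI+Y/d)=(\det L)^m\sum_\nu s_\nu(Y/d)\,s_{\nu'}(L^{-1}).$$
Weighting by $(\det L)^m$ changes the degrees of freedom to $d+n$. Under that law, the gamma integral for characters gives $E\,s_{\nu'}(L^{-1})=s_{\nu'}(I_d)/[n]_\nu$; it converges because $\nu'_1\le m\le n$. By the hook-content formula,
$$g_d(Y)=\sum_{\nu_1\le d}\frac{c_\nu s_\nu(Y)}{[n]_\nu}\prod_{(i,j)\in\nu}\Big(1-\frac{j-i}{d}\Big).$$
The products lie in $[0,m^{|\nu|}]$ and tend to $1$ as $d\to\infty$. By dominated convergence, $g_d\to{}_0\tilde F_1(n;\cdot)$ pointwise, and the limit is log-concave. ∎

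## Appendix C. Proof of Lemma 3

For $M=0$, Lemma 1(a) and (3) give the first equality in
$$e^{\operatorname{tr}Z}S_n(Z,0)=\sum_{\nu_1\le\delta}c_\nu s_\nu(Z)=\det\Big([z^{k-l}]\,e^{1/z}\det(I+zZ)\Big)_{k,l=1}^\delta.\tag{C.1}$$
The second is Gessel's identity [21] in its dual form,
$$\sum_{\nu_1\le\delta}s_\nu(\mathbf x)s_\nu(\mathbf y)=\det\Big(\sum_r\mathrm e_{r+k-l}(\mathbf x)\,\mathrm e_r(\mathbf y)\Big)_{k,l=1}^\delta,$$
with the elementary symmetric functions specialized to $\mathrm e_r(\mathbf y)=1/r!$. Compare [4] for this central case.

For $M$ of rank one, ${}_0\tilde F_1(n;MW)=\sum_k\operatorname{tr}^k(MW)/(k!(n)_k)$. Hence
$$S_n(A,M)=e^{-\eta}\sum_k\frac{[s^k]\Lambda(s)}{(n)_k},\qquad \Lambda(s)=\int_{W>A}e^{s\operatorname{tr}MW}f_n(W;0)\,dW.$$
For real $|s|<1/\eta$, put $w=1-s\eta$ and $Z=(I-sM)^{1/2}A(I-sM)^{1/2}$. A change of variables gives $\Lambda(s)=w^{-n}S_n(Z,0)$.

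The determinant $\det(I+zZ)$ is affine in $s$, and so equals $Q(z,w)$. With $y=\operatorname{tr}AM$, (C.1) yields
$$\Lambda(s)=e^{-\operatorname{tr}A}\sum_jq_j\,e^{sy}(1-s\eta)^{-(n-j)}.$$
Finally, $\sum_k(n)_k^{-1}[s^k]\,e^{sy}(1-s\eta)^{-b}=\Phi_3(b,n,\eta,y)$. ∎

## Appendix D. Proof of Lemma 4

We have $\varphi_{A+cI,M}(U)=\varphi_{A,M}(U)\,e^{c(\operatorname{tr}U-m)}$. By the Pieri rule, multiplication by $\operatorname{tr}U/m$ acts on the law $(p_\kappa)$ as one step of the Markov chain that moves from $\kappa$ to $\kappa+e_r$ with probability
$$P_\kappa(r)=\frac{d_{\kappa+e_r}}{m\,d_\kappa}=\frac1m\prod_{s\ne r}\Big(1+\frac1{\ell_r-\ell_s}\Big),\qquad \ell_r=\kappa_r-r.\tag{D.1}$$
This is Biane's walk [22], and the product comes from Weyl's dimension formula. Adding $cI$ to $A$ runs the chain for an independent Poisson number of steps with mean $cm$. So it suffices to show that one step preserves $\preceq_{\rm st}$.

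The order $\preceq$ is generated by the pairs of signatures $\hat\kappa=\kappa-e_i+e_j\preceq\kappa$ with $i<j$ [13, Chapter I.1]. Consider such a pair. For $r\notin\{i,j\}$, all factors in (D.1) are non-negative, and only those with $s=i,j$ differ between $\kappa$ and $\hat\kappa$. With $u=\ell_r-\ell_i$ and $v=\ell_r-\ell_j$, their product is
$$1+\frac{u+v+1}{uv}.$$
Passing to $\hat\kappa$ replaces $(u,v)$ by $(u+1,v-1)$. This keeps $u+v$ and adds $\ell_i-\ell_j-1\ge0$ to $uv$.

If $r<i$, then $u,v>0$, so $P_{\hat\kappa}(r)\le P_\kappa(r)$. If $r>j$, then $u,v<0$ and $u+v+1<0$, so $P_{\hat\kappa}(r)\ge P_\kappa(r)$.

Choose the rows $R\sim P_\kappa$ and $\hat R\sim P_{\hat\kappa}$ as quantiles of one uniform variable. For $r<i$ and for $r\ge j$, the inequalities above show that $\hat R\le r$ implies $R\le r$. For $i\le r<j$, the $r$th partial sum of $\kappa$ already exceeds that of $\hat\kappa$ by one. Hence $\hat\kappa+e_{\hat R}\preceq\kappa+e_R$. ∎

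## Appendix E. Proof of Lemma 5

We may take $v=e_m$. By (3),
$$\varphi_{A,M}(U)=\sum_{\nu,k}w_{\nu,k}\,\frac{s_\nu(AU)}{s_\nu(A)}\,\frac{\operatorname{tr}^k(MU^{-1})}{\eta^k},\qquad w_{\nu,k}=e^{-\operatorname{tr}A-\eta}\,c_\nu s_\nu(A)\frac{\eta^k}{k!}.$$
Terms with $s_\nu(A)=0$ are omitted, since then $\pi_\nu(A)=0$. In particular $\nu_m=0$. So the law of $\boldsymbol\kappa(A,M)$ is a mixture whose weights depend on $M$ only through $\eta$.

The component $(\nu,k)$ is supported on constituents of $V_\nu\otimes\bar V^{\otimes k}$. These satisfy $\kappa_i\le\nu_i$ and $|\kappa|=|\nu|-k$. Hence
$$\kappa\preceq\kappa^*:=(\nu_1,\dots,\nu_{m-1},-k).$$
It remains to show that for $M=\eta\,e_me_m^H$ the component is concentrated at $\kappa^*$.

In that case it is represented by a mixture of vectors $\zeta\otimes\bar e_m^{\otimes k}$, with $\zeta$ in the range of $\pi_\nu(A)$. Since $A$ is supported on $\mathbb C^{m-1}$, this range lies in the irreducible $U(m-1)$-module generated by the highest weight vector $\zeta_\nu$ of $V_\nu$. The group $U(m-1)$ fixes $\bar e_m$. So all these vectors lie in the $U(m)$-module generated by $\zeta_\nu\otimes\bar e_m^{\otimes k}$. This is a highest weight vector of weight $\kappa^*$, and it generates a copy of $V_{\kappa^*}$. ∎

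## Appendix F. Proof of Lemma 6

We may take $v=e_1$. Write $\boldsymbol\kappa$ and $\boldsymbol\kappa^*$ for the two random signatures. Their sums have the same law. We first prove that, for all integers $\delta\ge0$ and $s$,
$$P(\boldsymbol\kappa_1\le\delta,\ |\boldsymbol\kappa|=s)\ge P(\boldsymbol\kappa^*_1\le\delta,\ |\boldsymbol\kappa^*|=s).\tag{F.1}$$

*Step 1: reduction to a distance.* Fix $\delta$ and let $n=m+\delta$. Choose $\Upsilon_0$ in Definition 1 with first column $\sqrt\theta\,e_1$. Write $X_0=[\,x_1\ \ X'\,]$, and split $X'$ into its first row $y$ and the remaining $(n-1)\times(m-1)$ block $Y$. Put $\eta_1=\|Ey\|^2$ and $\eta_2=\|EY\|^2$, so that $\theta+\eta_1+\eta_2=\eta$. For $\xi\xi^H$ we choose $\Upsilon_0=e_1\xi^H$, which has $\eta_2=0$.

Let $\Pi$ project onto the orthogonal complement of the columns of $X'$. It has rank $\delta+1$ almost surely. By the Schur complement criterion, $W_0>b\,e_1e_1^H$ exactly when $\|\Pi x_1\|^2>b$. This distance is the zero-forcing statistic, whose law for rank-one means is studied in [6].

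Given $X'$, the variable $\|\Pi x_1\|^2$ is gamma with shape $\delta+1+J$, where $J$ is Poisson with mean $\theta B$ and $B=\|\Pi e_1\|^2$. With $\hat y=y/\|y\|$, the Sherman–Morrison formula gives
$$B=\frac{D}{D+\|y\|^2},\qquad D=\frac1{\hat y\,(Y^HY)^{-1}\hat y^H}.$$
If $N$ is an independent Poisson variable with mean $b$, Lemma 1(a) gives
$$P(\boldsymbol\kappa_1\le\delta)=P(N\le\delta+J).\tag{F.2}$$

*Step 2: recovering the sum.* The variable $B$ is unchanged if $y$ and $Y$ are multiplied by independent uniform phases. After this operation, a Gaussian vector $g$ with mean $g_0$ has density
$$e^{-\|g_0\|^2}\sum_k\frac{|\langle g_0,g\rangle|^{2k}}{k!^2}$$
with respect to standard Gaussian measure. This is a Poisson mixture, with mean $\|g_0\|^2$, of the densities $|\langle g_0/\|g_0\|,g\rangle|^{2k}/k!$.

Let $K_1,K_2$ be these Poisson variables for $y$ and $Y$. Let $K_0$ be an independent Poisson variable with mean $\theta$, and realize $J$ as binomial with parameters $(K_0,B)$. Put $K=K_0+K_1+K_2$.

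Replacing $(b,M)$ by $(zb,M/z)$ changes only the four Poisson means in this construction. Apply (F.2) to the new parameters and multiply by $e^{(z-1)b+(1/z-1)\eta}$. By (4),
$$E\big[z^{|\boldsymbol\kappa|};\ \boldsymbol\kappa_1\le\delta\big]=E\big[z^{N-K};\ N\le\delta+J\big]\qquad(z>0).$$
Comparing Laurent coefficients gives
$$P(\boldsymbol\kappa_1\le\delta,\ |\boldsymbol\kappa|=s)=P(N\le\delta+J,\ N-K=s).\tag{F.3}$$

*Step 3: comparison of $B$.* Condition on $N,K_0,K_1,K_2$. By homogeneity, $\|y\|^2$ is gamma with shape $m-1+K_1$ and is independent of $(\hat y,Y)$, hence of $D$.

Condition also on $\hat y$, and rotate the columns so that $\hat y$ is the first coordinate vector. Then $D=\|\omega\|^2$, where $\omega\in\mathbb C^{\delta+1}$ is the component of the first column of $Y$ orthogonal to its other $m-2$ columns. Given the rest of $Y$, the density of $\omega$ is proportional to $|q(\omega)|^2e^{-\|\omega\|^2}$ for a holomorphic polynomial $q$.

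Homogeneous polynomials of different degrees are orthogonal on spheres. So the spherical mean of $|q|^2$ is non-decreasing in the radius. Thus $D$ is stochastically at least a gamma variable with shape $\delta+1$, with equality in law if $K_2=0$. Conditionally on the Poisson variables,
$$B\ge_{\rm st}\operatorname{Beta}(\delta+1,m-1+K_1)\ge_{\rm st}\operatorname{Beta}(\delta+1,m-1+K_1+K_2).\tag{F.4}$$

For $\xi\xi^H$ we may use the Poisson variables $(N,K_0,K_1+K_2,0)$. The last law in (F.4) is then exactly the conditional law of its $B$. Binomial laws increase stochastically with the success probability, so (F.3) and (F.4) prove (F.1).

*Step 4: majorization.* The function $U_{11}^N$ is a matrix coefficient of $\operatorname{Sym}^NV$. Every constituent of $\bar V^{\otimes k}$ has first entry at most $0$. The Pieri rule therefore gives $\boldsymbol\kappa_2\le0$. With $u=\max(\boldsymbol\kappa_1,0)$ and $s=|\boldsymbol\kappa|$,
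$$\boldsymbol\kappa\preceq(u,0,\dots,0,s-u).$$
For $\xi\xi^H$, only the constituent $(0,\dots,0,-k)$ of $\bar V^{\otimes k}$ occurs. The Pieri rule then gives $\boldsymbol\kappa^*=(u^*,0,\dots,0,|\boldsymbol\kappa^*|-u^*)$ with $u^*\ge0$.

By (F.1), the two signatures can be coupled with equal sums and $u\le u^*$. In this coupling $\boldsymbol\kappa\preceq\boldsymbol\kappa^*$.

*Step 5: strictness.* Let $\theta>0$ and $\operatorname{rank}M\ge2$. Then $\eta_2>0$, so $P(K_2>0)>0$. The probability (F.2) equals $E\,\psi(B)$, where $\psi(t)$ is the probability that $N\le\delta+J_t$ for an independent Poisson variable $J_t$ with mean $\theta t$. Since $b,\theta>0$, the function $\psi$ is strictly increasing. Its expectation under $\operatorname{Beta}(\delta+1,m-1+k)$ is therefore strictly decreasing in $k$, and (F.4) gives the strict inequality. ∎
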